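# A Convergence Threshold for the Multi-Variable Derivative Follower

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The pricing algorithm of van Bragt, Somefun, Kutschinski and La Poutré lets several derivative followers take turns, each with its own adaptive step-size. We ask when these followers converge together. Consider a static, strongly concave profit function on $\mathbb R^n$ with bounded Hessian, whose curvature in each single variable varies by at most a factor $K$. We find a threshold $K^*$, equal to $3.139\ldots$ for the published parameters. If $K<K^*$, the prices converge geometrically in every dimension. If $K>K^*$, there is such a function, in sufficiently many variables, on which they diverge from an open set of initial states. The proof rests on a general converse for deterministic, comparison-based coordinate rules whose only memory is a step-size. Under mild regularity conditions, such a rule can converge in all dimensions only if the standard potential, loss plus a multiple of the squared step-sizes, does not increase. A one-line change makes the pricing algorithm converge for every $K$.

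*Mathematics Subject Classification:* 90C56, 65K05, 93D25

*Keywords and Phrases:* dynamic pricing, derivative follower algorithm, coordinate search, adaptive step-sizes, dissipativity

## 1. Introduction

A seller who wants to improve a price without modelling demand can use a derivative follower (DF): move the price in one direction until the profit drops, and then turn [7, 5]. Van Bragt et al. [3] designed a DF with an adaptive step-size, the i-ADF, and proved that it converges on unimodal functions of one variable. To adjust a whole price schedule they give each variable its own i-ADF and let these operate in turn. For this multi-variable algorithm they show that, under suitable conditions, an i-ADF finishes closer to the optimum of its own variable than it started [3, Prop. 3].

This leaves open whether the schedule converges. An i-ADF overshoots the peak and steps back only part of the way, so it may hand over a schedule that earns less than the one it received. The other followers then move its peak, which can make its step-size grow again. We determine when these two effects can sustain each other.

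Earlier theory does not decide this question. Coordinate methods with separate step-sizes converge when a sufficient improvement is enforced [11, 4], and comparisons suffice when the line searches are accurate [9]. Ding, Tran and Vicente [6] recently allowed temporary losses, subject to an acceptance test on function values. The i-ADF has none of these safeguards. On the negative side there are counterexamples for exact coordinate minimization [13, 2], and a non-convergence theory for direct search with too few random directions [8]. Exact criteria are known for successive over-relaxation, a linear rule without memory [12], and for a sign-based box-splitting method on quadratics [1].

The analyses in [4, 6] use potentials that add a multiple of the squared step-size to the objective, and our convergence proof borrows this device. Our main technical contribution is the converse. If no such potential works for a rule, then we can build one fixed concave function on which many copies of the rule drive each other to infinity. In control theory, related statements are the converses of the small-gain and passivity theorems [14, 10], and the potential is a storage function in the sense of Willems [15]. There the destabilizing environment is chosen from a large class of dynamical systems. Here it must be a static concave function with prescribed curvature in each variable. To our knowledge, no such converse was known for coordinate search.

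For the i-ADF the two directions meet at a single threshold. With the published parameters the algorithm converges on every strictly concave quadratic, however strongly its variables interact. It can nevertheless diverge on a strictly concave polynomial in two variables.

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. The appendices contain the two-variable example, the pseudo code and the proofs.

## 2. The Multi-Variable Search Model

### 2.1 The profit function

The profit $f(x)$ does not depend on time, and $x$ ranges over all of $\mathbb R^n$. For $K\ge1$, let $\mathcal F_K$ consist of the $C^2$ functions $f$, in any number of variables, with two properties:

- the eigenvalues of $-\nabla^2f(x)$ lie between two positive constants;
- there are $\mu_1,\dots,\mu_n>0$ such that $\mu_i\le-\partial_i^2f(x)\le K\mu_i$ for all $x$ and $i$.

Thus $K$ places no bound on the condition number of $f$. Every strictly concave quadratic belongs to $\mathcal F_1$, and every function with the first property belongs to some $\mathcal F_K$. We denote the maximizer by $x_g$.

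### 2.2 Followers and their visits

Variable $i$ has a step-size $\sigma_i>0$. During a *visit* to this variable, a *rule* tries finitely many points $x+\xi\sigma_ie_i$. It chooses the numbers $\xi$ deterministically, using only the outcomes of comparisons between the profits at $x$ and at the points tried in this visit. In the same way it chooses a final move $d$ and a factor $g>0$, and sets
$$x_i\leftarrow x_i+d\sigma_i,\qquad \sigma_i\leftarrow g\sigma_i .$$
All variables use the same rule. A *sweep* visits the variables $1,\dots,n$ in this order.

A visit depends only on the *section*
$$h(\xi)=\frac{f(x)-f(x+\xi\sigma_ie_i)}{\mu_i\sigma_i^2},$$
which belongs to $\mathcal H_K=\{h\in C^2(\mathbb R):h(0)=0,\ 1\le h''\le K\}$. We therefore write $d(h)$ and $g(h)$, and call $E(h)=h(d(h))$ the *loss* of the visit.

We say that $h$ is *regular* if no comparison is tied on $h$ or on its mirror image $h(-\xi)$, and the mirror image produces the move $-d(h)$ and the factor $g(h)$.

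For a constant $c$, consider the potential
$$V=f(x_g)-f(x)+c\sum_i\mu_i\sigma_i^2 .$$
A visit changes $V$ by $\mu_i\sigma_i^2B_c(h)$, where
$$B_c(h)=E(h)+c\,\big(g(h)^2-1\big). \tag{2.1}$$

### 2.3 The i-ADF

The i-ADF has a contraction parameter $\alpha>1$, an expansion parameter $\beta>1$ and an integer waiting period $w\ge2$. Put
$$s_j=\beta^{\max(j-w,0)},\qquad S_j=s_1+\dots+s_j,\qquad S_0=0 .$$
After choosing a direction, the i-ADF makes steps of length $s_1\sigma_i,s_2\sigma_i,\dots$ until the profit drops. If this happens at step $m$, it steps back over $s_m\sigma_i/\alpha$ and keeps that length as its new step-size. Hence
$$|d|=S_m-s_m/\alpha,\qquad g=s_m/\alpha .$$
The published parameters are $\alpha=10/7$, $\beta=1.6$ and $w=4$. Appendix 2 gives the pseudo code and relates it to [3].

## 3. Results

*Arbitrary rules.* We begin with a sufficient condition for convergence. Unless stated otherwise, proofs are in Appendix 3.

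**Proposition 1** *Suppose there are $c,\epsilon>0$ such that*
$$B_c(h)\le-\epsilon\,\big(1+h'(0)^2+d(h)^2\big)\quad\text{for all }h\in\mathcal H_K. \tag{3.1}$$
*Then for every $f\in\mathcal F_K$ there is a $\theta<1$ such that each sweep multiplies $V$ by at most $\theta$.*

This condition looks conservative. It guards against an opponent who picks a fresh section for every visit, whereas all sections must come from one concave function. The next result shows that, with enough variables, one concave function can play this opponent.

**Proposition 2** *Let $K\ge1$. Suppose that $\mathcal H_K$ contains a regular section with $g<1$ and a regular section with $g>1$. Suppose also that no $c\in\mathbb R$ satisfies $B_c(h)\le0$ for all regular $h\in\mathcal H_K$. Then there are an $f\in\mathcal F_K$ and a non-empty open set of initial states $(x,\sigma)$ from which $|x-x_g|$ grows exponentially in the number of sweeps. If $K=1$, then $f$ can be taken quadratic.*

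The idea is as follows. If no $c$ works, there is a long script of visits that keeps the step-size in a bounded range and loses profit at a steady rate. We let a large population of followers perform this script out of phase. For $K>1$, their joint position acts as a clock that tells the function which section to show next. This coupling would destroy concavity on its own, but the accumulated loss pays for a quadratic term that restores it.

For an arbitrary rule, Propositions 1 and 2 leave a gap, since the first asks for a positive $c$ and a strict inequality on all sections. For the i-ADF the gap shrinks to a single value of $K$.

*The threshold of the i-ADF.* For $m\ge2$, let $u=S_{m-2}$, $o=(1-1/\alpha)s_m$ and $D=S_{m-1}+o$, and define
$$E_m(K)=\frac{D\,(Ko^2-u^2)}{2(u+o)} .$$

**Lemma 1** *An i-ADF visit with $m\ge2$ steps on a section in $\mathcal H_K$ has loss at most $E_m(K)$. This bound is the supremum of the loss over the regular sections that produce $m$ steps. A visit with one step has loss at most $E_2(K)$.*

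The worst section makes the last successful step almost a tie. Its curvature is small on the way up and large where the follower overshoots.

Let $K^*$ be the supremum of the $K>0$ for which some $c$ satisfies
$$E_m(K)+c\,(s_m^2/\alpha^2-1)\le0\quad\text{for all }m\ge2, \tag{3.2}$$
with $K^*=0$ if there is no such $K$.

**Proposition 3** *Consider the multi-variable i-ADF with $\alpha,\beta>1$ and $w\ge2$, and let $K\ge1$.*

*(a) If $K<K^*$, then for every $f\in\mathcal F_K$ and every initial state the posted prices converge to $x_g$, geometrically in the number of trading periods.*

*(b) If $K>K^*$, then the prices diverge for some $f\in\mathcal F_K$ (a quadratic if $K=1$) and a non-empty open set of initial states.*

*(c) The threshold $K^*$ is finite. If $(w-1)(\beta-1)\ge1$, then*
$$K^*=\frac{\bar u^2}{\bar o^2+Q\,\dfrac{\bar u+\bar o}{\beta\bar u+\bar o}},\qquad \bar u=\frac1{\beta(\beta-1)},\quad \bar o=1-\frac1\alpha,\quad Q=\frac{2\alpha-1}{\alpha^2(\alpha+1)} . \tag{3.3}$$

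For $\alpha=10/7$ and $w=4$, Eq. (3.3) gives the following values.

| $\beta$ | 4/3 | 1.6 | 1.8 | 2 |
|---|---|---|---|---|
| $K^*$ | 13.34 | 3.139 | 1.460 | 0.780 |

Three consequences deserve mention.

- *The published parameters are safe on quadratics.* They give convergence on every strictly concave quadratic in every dimension. For this $\alpha$ and $w$, the guarantee is lost at $\beta\approx1.92$.
- *Longer waiting does not help.* The waiting period was introduced in [3] to secure convergence in one variable. It does not appear in Eq. (3.3).
- *Doubling the step-size is never safe.* By Eq. (3.3), $K^*<1$ exactly when $(\beta\bar u+\bar o)(\bar u-\bar o)<Q$. For $\beta\ge2$ the left side is either non-positive or at most $(2-1/\alpha)(1/\alpha-1/2)$, and it is then less than $Q$ because $\alpha>1$. So for all $\alpha$ and $w$ the algorithm diverges on some strictly concave quadratic. In contrast, the single-variable i-ADF with $\alpha\le2$ converges on unimodal functions for every $\beta>1$ [3, Prop. 1].

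*Two variables.* The dimension in Proposition 2 can be very large. Without a bound on the curvature ratio, two variables already suffice.

**Proposition 4** *With the published parameters, there is an initial state from which the multi-variable i-ADF diverges on the strictly concave polynomial*
$$f(x_1,x_2)=-(x_1+20x_2)^{20}-(20x_1-x_2)^{20}.$$
*On this run, every visit more than halves the distance to the current optimum of the visited variable.*

The improvement established in [3, Prop. 3] therefore does not imply convergence. Appendix 1 contains the calculation.

*A repair.* The cause of the divergence is the partial step back.

**Proposition 5** *Modify the i-ADF so that it steps back over the full length $s_m\sigma_i$, while still setting $\sigma_i\leftarrow s_m\sigma_i/\alpha$. Then the conclusion of Proposition 3(a) holds for all $\alpha,\beta>1$, $w\ge2$ and $K\ge1$.*

## 4. Conclusions

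On static, strongly concave profit functions with bounded Hessian, the worst-case behavior of the multi-variable i-ADF is governed by the variation of the curvature in a single variable. Below an explicit threshold, no interaction between the variables can prevent convergence. Above it, a suitable interaction causes divergence. Returning fully to the last successful price removes the problem and adds no trading period to a visit.

We have not decided the case $K=K^*$ or determined the threshold in a fixed dimension. Our divergent functions are constructed directly and are not derived from a customer model.

## APPENDICES

## 1. Analysis of the two-variable example

**Proof of Proposition 4.** Let $\tau=\sqrt{1.12}$ and $\sigma_0=53/112$. Start at $x=(1,\tau)$ with step-sizes $(\sigma_0,\tau\sigma_0)$. Along the first variable, $-f$ is a positive multiple of the strictly convex function
$$\psi(\xi)=(1+\xi/20)^{20}+(\xi-1/20)^{20},\qquad \xi=x_1/\tau .$$
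Three, four and five steps in the negative direction lead to $\xi_3=-0.396\ldots$, $\xi_4=-0.843\ldots$ and $\xi_5=-1.559\ldots$. We have
$$\psi(\xi_3)>0.98^{20}>0.66,\qquad \psi(\xi_4)<0.96^{20}+0.9^{20}<0.57,\qquad \psi(\xi_5)>1 .$$
By convexity, the first four steps raise the profit and the fifth lowers it. A step in the positive direction would lower it at once, so the mirrored section produces the mirrored move.

The visit ends at $x_1=1-4.48\sigma_0=-\tau^2$, with step-size $1.12\sigma_0=\tau^2\sigma_0$. The optimum of $x_1$ lies between $3\sigma_0$ and $5.6\sigma_0$ from the start. Its distance thus falls from more than $3\sigma_0$ to less than $1.48\sigma_0$.

The function $f$ is homogeneous and invariant under the rotation $R(x_1,x_2)=(-x_2,x_1)$. The new point is $\tau R(1,\tau)$, and the new step-sizes are the old ones interchanged and multiplied by $\tau$. Each visit is therefore the image of the preceding one under $\tau R$. After $k$ visits, $|x|=\tau^k|(1,\tau)|$. QED

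## 2. Technical description of the i-ADF

**Algorithm 1** One visit to variable $i$.

```
1 dir = -1; make a step of length σ in direction dir
2 if (profit drops)
3     return to the start; dir = +1; make a step of length σ
4 m = 1
5 while (the last step did not lower the profit)
6     m = m + 1; make a step of length s_m * σ in direction dir
7 σ = s_m * σ / α
8 make a step of length σ in direction -dir
```

This is the visit analyzed in [3, Appendix 3]. The step back uses the first of the five waiting periods of [3], which leaves $w=4$. We omit the start-up phase, in which the step-size grows without waiting, and the reset that keeps the variables positive. The extra expansion that [3] applies after a drop in line 8 never occurs, because the sections are strictly convex.

## 3. Proofs

Throughout, $F=-f$.

**Proof of Proposition 1.** Rescale each variable and its step-size so that $\mu_i=1$. Let $\ell I\preceq\nabla^2F\preceq\Lambda I$. Let $x^0,\dots,x^n$ be the points reached during a sweep, and let $\sigma$ be the vector of step-sizes at its start. By (2.1) and (3.1), the sweep lowers $V$ by at least $\epsilon P$, where
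$$P=|\sigma|^2+\sum_i\partial_iF(x^{i-1})^2+|x^n-x^0|^2 .$$
Since $|x^{i-1}-x^0|\le|x^n-x^0|$, we have
$$|\nabla F(x^0)|^2\le2\sum_i\partial_iF(x^{i-1})^2+2n\Lambda^2|x^n-x^0|^2 .$$
At the start of the sweep, $V\le|\nabla F(x^0)|^2/(2\ell)+c|\sigma|^2$. This is at most a constant times $P$, which proves the claim. QED

**Proof of Proposition 2.** We first construct the script. For $K>1$, put $\kappa=(K+1)/2$.

**Lemma 2** *Under the assumptions of Proposition 2, there are constants $\epsilon,C>0$ and a finite set of regular sections with the following property. For every large $M$, one can choose $h^0,\dots,h^{M-1}$ from this set such that the numbers $\sigma_0=1$, $\sigma_{s+1}=g(h^s)\sigma_s$ satisfy $\sigma_M\ge2$ and*
$$C^{-1}\le\sigma_s\le C,\qquad \sum_{0\le r<s}\sigma_r^2E(h^r)\ge\epsilon s-C\qquad(0\le s\le M). \tag{A.1}$$
*If $K>1$, these sections can be chosen with $h''=\kappa$ outside a bounded interval and $|h''-\kappa|\le\kappa'$, where $0<\kappa'<(K-1)/2$.*

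PROOF. The inequality $B_c(h)\le0$ is a lower bound on $c$ when $g(h)<1$ and an upper bound when $g(h)>1$. Both kinds occur, and no $c$ satisfies all the inequalities. Hence one of two cases holds.

(i) Some regular section has $g=1$ and $E>0$. We use it repeatedly.

(ii) Some lower bound exceeds some upper bound. Then there are a number $c$ and regular sections $h_-,h_+$ with $g(h_-)<1<g(h_+)$ and $B_c(h_\pm)>0$. We use $h_-$ when $\sigma_s\ge1$ and $h_+$ otherwise. The step-sizes stay in $[g(h_-),g(h_+)]$, and for some $\epsilon>0$,
$$\sigma_s^2E(h^s)\ge c(\sigma_s^2-\sigma_{s+1}^2)+\epsilon .$$

In both cases we finish with a fixed number of visits with $g>1$, enough to make $\sigma_M\ge2$. Summation gives (A.1).

If $K>1$, first replace each section $h$ by $(1-\eta)h+\eta\kappa\xi^2/2$ with a small $\eta>0$. Then alter it outside an interval that contains all points used on $h$ and, after reflection, on its mirror image. As there are no ties, regularity, $d$, $g$ and the strict inequalities above are preserved. QED

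Put $\lambda=\sigma_M\in[2,C]$, and extend the script to $s\in\mathbb Z$ by $h^{s+M}=h^s$ and $\sigma_{s+M}=\lambda\sigma_s$. *Entry $s$* has step-size $\sigma_s$, and its section, move and loss are
$$h_s(\xi)=\sigma_s^2h^s(\xi/\sigma_s),\qquad d_s=\sigma_sd(h^s),\qquad E_s=h_s(d_s).$$
By regularity, any entry can also be performed in mirror image. We say that it then has sign $-1$.

In both constructions below, we prescribe a visit for every variable in every sweep $t\in\mathbb Z$. The position $x(t)$ at the start of sweep $t$ is the sum of all earlier moves. This sum converges, and $x(t+M)=\lambda x(t)$. We then find an $F$ that produces the prescribed comparisons for all $t\ge0$.

*The case $K=1$.* Here $h_s(\xi)=\xi^2/2+r_s\xi$, so $2E_s=(r_s+d_s)^2-r_s^2$. Summation by parts in (A.1) gives
$$\sum_{s=0}^{M-1}\lambda^{-2s/M}E_s\ge\lambda^{-2}\epsilon M-C .$$
Fix $M$ so large that this is positive. Let $L$ be a large integer and $\nu=\lambda^{1/(LM)}$.

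The variables form blocks $b=0,\dots,L-1$, which are visited in this order. In sweep $t$, block $b$ is visited at *stage* $k=Lt+b$. The members of a block are indexed by $j\in\{0,\dots,M-1\}$ and $\varepsilon\in\{\pm1\}^M$. In sweep $t$, member $(j,\varepsilon)$ performs entry $t-j$ with sign $\varepsilon_{t\bmod M}$, magnified by $\nu^{b+Lj}$. The slopes that the block should see before and after its moves are the vectors
$$a_k=\big(\nu^{b+Lj}\varepsilon_{t\bmod M}\,r_{t-j}\big)_{j,\varepsilon},\qquad a_k'=\big(\nu^{b+Lj}\varepsilon_{t\bmod M}\,(r_{t-j}+d_{t-j})\big)_{j,\varepsilon}.$$
The move of the block is $a_k'-a_k$.

For fixed $b$, the pairs $\{a_k,a_k'\}$ belonging to different $t\bmod M$ are orthogonal to each other, because of the signs. The quantities $\lambda^{-s/M}r_s$ and $\lambda^{-s/M}d_s$ have period $M$. Hence
$$|a_k|^2=\nu^{2k}A,\qquad |a_k'|^2=\nu^{2k}A',\qquad |a_k'-a_k|^2=\nu^{2k}A'',$$
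with $A,A',A''$ independent of $k$ and $L$. Our choice of $M$ gives $A'>A$, and therefore $A''>0$.

Put $R^2=(A'-A)/(\nu^2-1)$. This is of order $L$, so it exceeds $A$ for large $L$. Append to both $a_k$ and $a_k'$ the vector $\nu^k\sqrt{R^2-A}\;e_{t\bmod M}\in\mathbb R^M$. The extended vectors $\tilde a_k,\tilde a_k'$ have lengths $\nu^kR$ and $\nu^{k+1}R$. The angle $\theta$ between them satisfies
$$2\nu(1-\cos\theta)=A''/R^2-(\nu-1)^2 .$$
The right side is of exact order $1/L$. For large $L$ we thus have $0\le\cos\theta\le\cos(\pi/L)$.

On the unit sphere of $\mathbb R^{L-1}$, the form $\sum_l\omega_l\omega_{l+1}$ takes the value $0$ and has maximum $\cos(\pi/L)$. Choose a unit vector $\omega$ at which it equals $\cos\theta$, and define
$$v_k=\nu^kR\sum_{l=1}^{L-1}\omega_l\,e_{(k+l)\bmod LM}\in\mathbb R^{LM}.$$
Fix $b$ and let $t$ run over $0,\dots,M-1$. The pairs $\{v_k,v_{k+1}\}$ have disjoint supports, and each has the same lengths and angle as $\{\tilde a_k,\tilde a_k'\}$. The two families therefore have the same Gram matrix.

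If $L>2^M$, it follows that a linear isometry $W_b:\mathbb R^{M2^M}\oplus\mathbb R^M\to\mathbb R^{LM}$ sends $\tilde a_k$ to $v_k$ and $\tilde a_k'$ to $v_{k+1}$. By scaling, this holds for all $t\in\mathbb Z$. The matrix $U_b$ defined by $U_by=W_b(y,0)$ satisfies
$$U_b^{\mathsf T}U_b=I,\qquad U_b(a_k'-a_k)=v_{k+1}-v_k,\qquad U_b^{\mathsf T}v_k=a_k .$$

Let $U=[U_0,\dots,U_{L-1}]$ and $F_0(x)=\frac12|Ux|^2$. Summing all earlier moves gives $Ux=v_k\ne0$ at the start of stage $k$. The gradient of $F_0$ in block $b$ is then $a_k$, and its Hessian in this block is the identity. Every member thus sees exactly its prescribed section.

Finally, let $F=F_0+\eta|x|^2/2$. One period of the run contains finitely many comparisons, none of them tied. For small $\eta>0$ they are unchanged, and by homogeneity so are all later ones. The function $-F$ is a strictly concave quadratic.

*The case $K>1$.* In Steps 1–3, the constants $C$ and $c_1>0$ do not depend on $M$ or on the integer $N$ introduced below. Put $\rho=\lambda^{1/(2M)}$.

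**Step 1: the population.** Choose signs $\varepsilon_0,\dots,\varepsilon_{M-1}$ successively so that every partial sum of the $\varepsilon_sd_s$ has absolute value at most $\max_{0\le s<M}|d_s|$. Extend them periodically. For large $M$, (A.1) provides an $s_0\in[0,M)$ with $E_{s_0}>0$, and hence $d_{s_0}\ne0$.

There are two blocks $b=0,1$, each consisting of groups $q=1,\dots,N$. Blocks and groups are visited in order. Each group has members $(j,+)$ and $(j,-)$ for $0\le j<M$, so $n=4MN$. Block $b$ is active in sweep $t$ at stage $k=2t+b$.

In sweep $t$, member $(j,\pm)$ performs entry $s=t-j+s_0$. It uses the sign $\varepsilon_s$, except that $(j,-)$ uses the opposite sign when $s\equiv s_0\pmod M$. Write $\varepsilon_{i,s}$ for the signs of variable $i$, and put
$$y_{i,s}=\sum_{r<s}\varepsilon_{i,r}d_r,\qquad T_s=\sum_{r<s}E_r .$$
We have $y_{i,0}=(\lambda-1)^{-1}\sum_{0\le r<M}\varepsilon_{i,r}d_r$ and $T_0=(\lambda^2-1)^{-1}\sum_{0\le r<M}E_r$. For large $M$, the choice of signs and (A.1) therefore give
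$$|y_{i,s}|\le C\lambda^{s/M},\qquad T_s\ge c_1M\lambda^{2s/M}\qquad(s\in\mathbb Z). \tag{A.2}$$

**Step 2: one separable function for each stage.** For $0\le s<M$, consider
$$h_s\big(\varepsilon_{i,s}(\xi-y_{i,s})\big)-\kappa\xi^2/2 .$$
Outside a fixed interval this function is affine on each side, with bounded coefficients. Multiply it by a smooth cutoff that equals $1$ on $[-R,R]$ and $0$ outside $[-2R,2R]$. In the cutoff region the product has second derivative $O(1/R)$. We may therefore fix $R$, independently of $M$, so that this is at most $\kappa'$ and $[-R,R]$ contains all points of the visit.

Call the product $\varphi_{i,s}$, and extend by $\varphi_{i,s+M}(\xi)=\lambda^2\varphi_{i,s}(\xi/\lambda)$. Then, on all of $\mathbb R$,
$$|\varphi_{i,s}|\le C\lambda^{2s/M},\qquad|\varphi_{i,s}'|\le C\lambda^{s/M},\qquad|\varphi_{i,s}''|\le\kappa' . \tag{A.3}$$
The function $H_{i,s}(\xi)=T_s+\kappa\xi^2/2+\varphi_{i,s}(\xi)$ produces the prescribed comparisons in entry $s$. Moreover,
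$$H_{i,s}(y_{i,s+1})=T_{s+1}=H_{i,s+1}(y_{i,s+1}). \tag{A.4}$$

Variable $i$ is active in exactly one of the stages $k-1$ and $k$. Let $s(i,k)$ be the entry it performs there. Since $|s(i,k)-k/2|\le M+1$, the ratio $\lambda^{s(i,k)/M}/\rho^k$ lies between two positive constants. Define
$$\Phi_k(x)=\sum_iH_{i,s(i,k)}(x_i)=\frac\kappa2|x|^2+J_k+W_k(x),$$
where $J_k=\sum_iT_{s(i,k)}$ and $W_k(x)=\sum_i\varphi_{i,s(i,k)}(x_i)$. The numbers $J_k\rho^{-2k}$ have period $2M$. By (A.2), they are at least $c_1Mn$ after decreasing $c_1$.

At every point prescribed for stage $k$ we have
$$\Phi_k(x)=\Phi_{k+1}(x). \tag{A.5}$$
Indeed, the terms of the active variables are identical, and those of the inactive variables agree by (A.4).

**Step 3: joining the stages convexly.** Introduce an auxiliary vector $z\in\mathbb R^{2M}$, with coordinates indexed modulo $2M$. Fix $\eta\in(0,1/6)$ with $(1+2\eta)^2\kappa'<(K-1)/2$. Take a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[1-\eta,1+\eta]$ and is supported in $[1-2\eta,1+2\eta]$. Put
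$$\chi_k(z)=\rho^{-2k}z_k^2\,\omega(\rho^{-k}|z|),$$
$$G(x,z)=\frac\kappa2|x|^2+\sum_{k=0}^{2M-1}J_k\rho^{-2k}z_k^2+\sum_{k\ge0}\chi_k(z)W_k(x).$$
The last sum is locally finite, so $G$ is $C^2$.

Only indices with $\rho^{-k}|z|\in[1-2\eta,1+2\eta]$ contribute to this sum at $z$. Since $\lambda\ge2>(1+2\eta)/(1-2\eta)$, they are distinct modulo $2M$. Consequently $\sum_k\chi_k\le(1+2\eta)^2$. For these indices and any direction $\zeta$, differentiation gives
$$\rho^k|\partial_\zeta\chi_k|\le C\Big(\frac{|z_k\zeta_k|}{|z|}+\frac{z_k^2|\zeta|}{|z|^2}\Big),\qquad
\rho^{2k}|\partial_\zeta^2\chi_k|\le C\Big(\zeta_k^2+\frac{|z_k\zeta_k||\zeta|}{|z|}+\frac{z_k^2|\zeta|^2}{|z|^2}\Big).$$
By the Cauchy–Schwarz inequality, the sums over $k$ are at most $C|\zeta|$ and $C|\zeta|^2$.

Together with (A.3), this shows that the second derivative of $G$ in a direction $(\xi,\zeta)$ equals
$$\sum_i\kappa_i\xi_i^2+2\sum_{k=0}^{2M-1}J_k\rho^{-2k}\zeta_k^2+\mathcal R,\qquad|\mathcal R|\le C\sqrt n\,|\xi||\zeta|+Cn|\zeta|^2. \tag{A.6}$$
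Here $\kappa_i=\kappa+\sum_k\chi_k(z)\varphi_{i,s(i,k)}''(x_i)$, which lies in a fixed compact subinterval of $(1,K)$.

The second term of (A.6) is at least $2c_1Mn|\zeta|^2$. We can therefore fix $M$ so large that (A.6) is at least $|\xi|^2/2$ for every $N$, and also $\rho<1+\eta/2$. From now on, constants may depend on $M$ but not on $N$. In particular, $J_k\rho^{-2k}=O(n)$.

**Step 4: the clock.** We now make $z$ a linear function of $x$. Define consecutive arcs and their chords by
$$\Gamma_k(\theta)=\rho^k\cos\theta\;e_k+\rho^{k+1}\sin\theta\;e_{k+1}\quad(0\le\theta\le\pi/2),\qquad
\Delta_{k,q}=\Gamma_k\Big(\frac{q\pi}{2N}\Big)-\Gamma_k\Big(\frac{(q-1)\pi}{2N}\Big).$$
Put
$$Zx=\sum_{b,q,j}\frac{x_{b,q,j,+}-x_{b,q,j,-}}{2\varepsilon_{s_0}d_{s_0}}\,\Delta_{2j+b,q},\qquad F(x)=G(x,Zx).$$
By (A.6), $F$ is strongly convex with bounded Hessian. The columns of $Z$ have length $O(1/N)$ and $n=4MN$, so (A.6) also gives $\partial_i^2F=\kappa_i+O(N^{-1/2})$. For large $N$ we conclude that $-F\in\mathcal F_K$. Near the origin $F$ is a quadratic form, so $x_g=0$.

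The two members of a pair make identical moves, except in the sweeps $t=j+lM$ with $l\in\mathbb Z$. In such a sweep their difference changes by $2\lambda^l\varepsilon_{s_0}d_{s_0}$. Since $\Delta_{k+2M,q}=\lambda\Delta_{k,q}$, the visits of group $q$ at stage $k$ change $Zx$ by exactly $\Delta_{k,q}$. Summing over the past, this group starts with $Zx=\Gamma_k((q-1)\pi/(2N))\neq0$.

While the group operates, $z=Zx$ differs from this point by a bounded multiple of $\Delta_{k,q}$, plus a vector of length $O(\rho^k/N)$ orthogonal to $e_k$ and $e_{k+1}$. The orthogonality holds because the pairs of indices $\{2j+b,2j+b+1\}$ are disjoint modulo $2M$ for fixed $b$.

Put $p_1=\rho^{-k}z_k$ and $p_2=\rho^{-k-1}z_{k+1}$. The point $(p_1,p_2)$ lies on the line through a chord of the unit circle. The chord has length $O(1/N)$, and the point is within $O(1/N)$ of it. Hence
$$p_1^2+p_2^2=1+O(N^{-2}).$$
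For large $N$, both cutoffs $\omega(\rho^{-k}|z|)$ and $\omega(\rho^{-k-1}|z|)$ equal $1$. So $\chi_k=p_1^2$ and $\chi_{k+1}=p_2^2$. All other terms of $G$ that involve $z$ contain the square of a coordinate of size $O(\rho^k/N)$. For $k\ge0$, we obtain from (A.5) that
$$F(x)=\frac\kappa2|x|^2+p_1^2\big(J_k+W_k(x)\big)+p_2^2\big(J_{k+1}+W_{k+1}(x)\big)+O\Big(\frac{n\rho^{2k}}{N^2}\Big)=\Phi_k(x)+O\Big(\frac{\rho^{2k}}N\Big)$$
at every point prescribed for stage $k$.

Under $\Phi_k$, the prescribed comparisons hold with a margin of at least a constant times $\rho^{2k}$. For large $N$ they therefore hold under $F$.

*Conclusion in both cases.* Started from the prescribed state at $t=0$, the algorithm follows the prescribed run, and $x(t+M)=\lambda x(t)\ne0$. The comparisons in sweep $t$ have margins of at least a constant times $\lambda^{2t/M}$.

Now perturb the initial prices and step-sizes by at most $\delta$. As long as the comparisons agree, the points tried in sweep $t$ change by $O(\delta\lambda^{t/M})$. Since $\nabla F$ is Lipschitz and $\nabla F(0)=0$, their values change by $O(\delta\lambda^{2t/M})$. For small $\delta$, induction shows that the comparisons agree forever. The perturbed run thus also diverges exponentially. QED

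**Proof of Lemma 1.** Let $m\ge2$. By reflection we may assume that the $m$ steps are made in the positive direction. Put $v=S_{m-1}$, so that the visit ends at $D=v+o$. Step $m-1$ succeeded, so $h(v)\le h(u)$. Adding a linear function with non-negative slope makes this an equality, and does not decrease $h(D)$.

Assume therefore that $h(v)=h(u)$. Let $p$ be the piecewise linear function with the values $0,-u,o,0$ at the points $0,u,v,D$. Its slope is $-1$ on $[0,u]$ and on $[v,D]$. Integration by parts gives
$$\int_0^Dp\,h''=h(u)-h(0)+h(D)-h(v)=h(D). \tag{A.7}$$
The negative and positive parts of $p$ are triangles with areas $u^2D/(2(u+o))$ and $o^2D/(2(u+o))$. Since $1\le h''\le K$, we obtain $h(D)\le E_m(K)$.

To approach this bound, let $h''$ be a continuous approximation of the function that equals $K$ where $p>0$ and $1$ elsewhere. Choose $h'(0)$ so that $h(u)-h(v)$ is positive and very small. By strict convexity, steps $1,\dots,m-1$ strictly raise the profit, step $m$ strictly lowers it, and $h(-1)>h(0)$. The section is regular and produces $m$ steps.

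If $m=1$, then $h(-1)>h(0)$ and the visit ends at $o=1-1/\alpha$. Again we may add a linear function with positive slope so that $h(-1)=h(0)=0$. Then $h(o)\le Ko(o+1)/2=E_2(K)$. QED

**Proof of Proposition 3.** (a) Choose $K'>K$ and $c$ such that (3.2) holds for $K'$. The inequality for $m=2$ forces $c>0$. Because $D\ge u+o$, we have $E_m(K')-E_m(K)\ge(K'-K)o^2/2$. By Lemma 1, every visit with $m\ge1$ steps satisfies
$$B_c(h)\le-\tfrac12(K'-K)(1-1/\alpha)^2s_m^2 .$$
The minimizer of $h$ lies within distance $S_m$ of the origin. Hence
$$|h'(0)|\le KS_m,\qquad|d|\le S_m,\qquad S_m\le\Big(w+\frac1{\beta-1}\Big)s_m. \tag{A.8}$$
This proves (3.1), so $V$ decreases geometrically in the number of sweeps. By (A.8), all points posted in a visit lie within a constant times the new step-size of its starting point. They therefore converge geometrically as well.

It remains to count trading periods. A visit takes at most $m+3$ periods and multiplies the step-size by $\beta^{\max(m-w,0)}/\alpha$. The step-sizes are bounded above. So the first $t$ visits to a variable take at most $(w+3+\log\alpha/\log\beta)\,t+O(1)$ periods.

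(b) No $c$ satisfies (3.2). By Lemma 1, no $c$ satisfies $B_c(h)\le0$ for all regular $h\in\mathcal H_K$. There are regular sections with $g<1$ (take $m=2$) and with $g>1$ (take $m$ large). Proposition 2 applies.

(c) The inequality for $m=2$ in (3.2) reads $c\ge c_0$, where $c_0=K(2\alpha-1)/(2(\alpha+1))$. For $m>w$ we have
$$\frac{2E_m(K)}{s_m^2}=\psi\Big(\frac{S_{m-2}}{s_m}\Big),\qquad\psi(y)=\Big(1+\frac1{\beta(y+\bar o)}\Big)(K\bar o^2-y^2),$$
$$S_{m-2}=\bar u\,s_m+w-1-\frac1{\beta-1}.$$
Divide (3.2) by $s_m^2/2$ and let $m\to\infty$. Since $2c_0/\alpha^2=KQ$, we obtain the necessary condition
$$\psi(\bar u)+KQ\le0. \tag{A.9}$$
Using $\bar u+1/\beta=\beta\bar u$, this says that $K$ is at most the right side of Eq. (3.3). In particular, $K^*$ is finite.

Conversely, assume (A.9) and $(w-1)(\beta-1)\ge1$, and take $c=c_0$. For $2\le m\le w$ we have $s_m=1$ and $E_m(K)\le K\bar o(\bar o+1)/2=E_2(K)$, so (3.2) holds. For $m>w$ we have $S_{m-2}/s_m\ge\bar u$. The function $\psi$ is decreasing on $[0,\infty)$, because both $1/(y+\bar o)$ and $-y^2/(y+\bar o)$ are. Thus
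$$E_m(K)+c_0s_m^2/\alpha^2\le\tfrac12s_m^2\big(\psi(\bar u)+KQ\big)\le0,$$
which implies (3.2). QED

**Proof of Proposition 5.** Now $|d|=S_{m-1}$. For $m\le2$ we have $E\le0$ and $g=1/\alpha$. For $m\ge3$, the argument of (A.7) with $o=0$ gives
$$E\le-\tfrac12S_{m-2}S_{m-1}\le-\frac{s_m^2}{2\beta^3}.$$
Take $c=\alpha^2/(4\beta^3)$. Then $B_c(h)\le-c(1-\alpha^{-2})$ for $m\le2$, and $B_c(h)\le-s_m^2/(4\beta^3)$ for $m\ge3$. The bounds (A.8) still hold, so (3.1) is satisfied for every $K$. The rest follows as in Proposition 3(a). QED
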